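# Gradient-Free Decentralized Optimization in Near-Optimal Time on Every Bandwidth-Limited Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decentralized zeroth-order methods are usually analyzed through the spectral gap of a mixing matrix, with a whole $d$-dimensional vector crossing every link in every round. We study stochastic and finite-sum nonconvex optimization when each of $K$ agents makes $q$ function queries per round and the links have arbitrary capacities. The network is shown to enter through one quantity, the mean transfer time $\bar\rho$: the number of rounds needed to route $d$ words between two agents, averaged over all pairs. We combine multirate variance reduction with linear network coding. For small $\varepsilon$, the resulting method finds an $\varepsilon$-stationary point in $\mathcal O\big(\bar\rho\,\varepsilon^{-2}\log K+\frac dq\big(\frac{\varepsilon^{-3}}{K}+\frac{\varepsilon^{-2}}{\sqrt K}\big)\big)$ rounds in the stochastic regime. With $N$ local samples, it takes $\mathcal O\big(\bar\rho\,\varepsilon^{-2}\log K+\frac dq\sqrt{N/K}\,\varepsilon^{-2}\big)$ rounds. Its query complexity does not depend on the network. Conversely, in high dimension, every randomized protocol needs $\bar\rho\,\varepsilon^{-2}$ rounds up to logarithmic factors. This lower bound holds on every connected graph, for all link capacities, and under arbitrary message coding.**

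## I. Introduction

Zeroth-order (ZO) optimization uses only loss values, which makes it applicable to black-box models and to training without backpropagation. When the data are spread over a network, the running time also depends on how far messages travel and on how much each link can carry. We study these costs together for $K\ge2$ agents solving

$$\min_{w\in\mathbb R^d}J(w)=\frac1K\sum_{k=1}^KJ_k(w),\qquad J_k(w)=\mathbb E\,Q_k(w;\xi_k).\tag{1}$$

In the *stochastic* setting, $\xi_k$ follows an arbitrary local distribution. In the *finite-sum* setting, it is uniform over $N$ local samples. The costs are smooth and nonconvex, and they may differ arbitrarily across agents. Agent $k$ observes only values of $Q_k$, and it may evaluate one sample at several points.

Decentralized ZO methods have been built on gradient tracking [2], primal-dual updates [3], and momentum [4]. Cai, Chen, and Sayed [1] analyzed a unified variance-reduced family. Their best stochastic guarantee has leading terms $\varepsilon^{-3}/K+\varepsilon^{-2}/(1-\lambda)^2$ for communication and $d$ times as much for queries, where $1-\lambda$ is the spectral gap. Their finite-sum query bound is $\mathcal O(d\sqrt{N/K}\,\varepsilon^{-2}/(1-\lambda)^2)$.

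The first-order literature has sharper network dependence. The works [5]–[7] use accelerated gossip to obtain $\widetilde{\mathcal O}(\varepsilon^{-2}/\sqrt{1-\lambda})$ vector exchanges, and [7] combines it with variance reduction. The accompanying lower bounds concern specially chosen graphs and do not limit message size. Closest to our question, Tyurin [8] derives time complexities of stochastic gradient methods under bandwidth constraints, using Gomory–Hu trees and Steiner tree packing. Those complexities are expressed through static minimum cuts, which do not register path lengths. In our model, both length and bandwidth matter, and their joint effect can be polynomially larger than the sum of their separate effects.

**Contributions.** (i) Under the assumptions of [1], we give a ZO method whose network cost is $\mathcal O(\bar\rho\log K)$ rounds per iteration on average. This can be polynomially smaller than the cost of accelerated gossip, and than that of any scheme that waits for all agents at each iteration. (ii) We prove a lower bound that matches this cost up to logarithms on every network. Its main ingredient, Lemma 4, shows that groups of agents cannot sustain a back-and-forth exchange much faster than the best single pair. (iii) We specialize the guarantees to both settings of (1). Unlike gossip methods, our algorithm uses a coordinating agent and codes computed in advance from the topology. All messages travel between neighbors.

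## II. Algorithm Development

**Notation.** We write $x_+=\max\{x,0\}$ and $\Lambda=\lceil\log_2K\rceil$, and $e_a$ is the $a$th standard basis vector. The symbols $C,C_0,C_1$ denote absolute constants, and $C$ may change between occurrences.

### A. Network model and transfer time

The agents form a connected undirected graph $G=(V,E)$. Each link $e$ has an integer capacity $c_e\ge1$. In one *round*, every agent makes at most $q\ge1$ adaptive function queries and then sends $c_e$ words of $\kappa$ bits over each incident link $e$. Local computation is free. We denote the number of rounds by CC and the largest number of queries made by an agent by FQC. The stochastic iterations of [1] use $\Theta(d)$ queries per agent and $\Theta(d)$ real numbers per link.

The time-expanded network $G^\tau$ of Ford and Fulkerson [9] has nodes $(k,n)$ for $k\in V$ and $0\le n\le\tau$. A link $e=\{k,\ell\}$ gives arcs $(k,n)\to(\ell,n+1)$ and $(\ell,n)\to(k,n+1)$ of capacity $c_e$. The storage arcs $(k,n)\to(k,n+1)$ have infinite capacity. Define

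$$\rho(k,\ell)=\min\{\tau:\ G^\tau\text{ has a flow of value }d\text{ from }(k,0)\text{ to }(\ell,\tau)\},$$

$$\bar\rho=\frac1{K^2}\sum_{k,\ell}\rho(k,\ell),\qquad \rho_{\max}=\max_{k,\ell}\rho(k,\ell).\tag{2}$$

Reversing and concatenating flows shows that $\rho$ is a metric. The triangle inequality gives $\rho_{\max}\le K\bar\rho$. Pipelining along a shortest path gives

$$\tfrac12\le\bar\rho\le\rho_{\max}\le\operatorname{diam}(G)+d/\min_ec_e.\tag{3}$$

### B. Coded multicast and summation

Flows to different receivers may compete for the same links. Network coding removes this competition.

**Lemma 1.** *Let $p$ be a prime with $K<p\le2^\kappa$. Let $o\in V$, $U\subseteq V$, and $\tau=\max_{k\in U}\rho(o,k)$. Each of the following takes at most $\tau$ rounds:*

1. *delivering a vector $z\in\mathbb F_p^d$ from $o$ to every agent of $U$;*
2. *delivering $\sum_{k\in U}z_k$ to $o$, where agent $k$ holds $z_k\in\mathbb F_p^d$.*

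*Proof.* We use the linear multicast theorem [10], [11]. It concerns an acyclic network with integer capacities and fewer than $p$ sinks. If each sink separately admits a flow of value $d$ from the source, then an $\mathbb F_p$-linear code delivers $d$ symbols to all sinks simultaneously. Applying this to $G^\tau$, with storage capacities truncated to $d$, proves the first claim.

The code factors the map $z\mapsto(z,\ldots,z)$ into local linear maps. Transpose these maps and reverse time, as in the duality for sum-networks [12]. The new code computes the transposed map $(z_k)\mapsto\sum_kz_k$. It is feasible because the capacities are symmetric. ∎

### C. ZO multirate variance-reduced estimator

As in [1], we use central differences:

$$\widehat{\nabla Q}_k(w;\xi)=\sum_{a=1}^d\frac{Q_k(w+\delta e_a;\xi)-Q_k(w-\delta e_a;\xi)}{2\delta}\,e_a .$$

Choose a coordinator $o$ with $\frac1K\sum_k\rho(o,k)\le\bar\rho$. Let $m_k$ be the smallest number in $\{1,2,4,\ldots\}$ with $\rho(o,k)\le m_k\bar\rho$. Then

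$$m_k\le2^\Lambda,\qquad \frac1K\sum_km_k\le\frac1K\sum_k\Big(1+\frac{2\rho(o,k)}{\bar\rho}\Big)\le3.\tag{4}$$

Agent $k$ is *active* at iteration $i$ if $m_k$ divides $i$. Thus agents that are slow to reach are contacted rarely. Reusing old gradients to save communication is also the idea behind [13].

Let $P$ be a power of two. An inactive agent keeps $g_{k,i}=g_{k,i-1}$. An active agent uses a SPIDER-type recursion [14], [15]:

$$g_{k,i}=\begin{cases}\dfrac1B\displaystyle\sum_{r=1}^B\widehat{\nabla Q}_k(w_i;\xi_r),&P\mid i,\\[3mm] g_{k,i-1}+\dfrac d{b_k}\displaystyle\sum_{r=1}^{b_k}e_{a_r}e_{a_r}^\top\Big[\widehat{\nabla Q}_k(w_i;\xi_r)-\widehat{\nabla Q}_k(w_{i-m_k};\xi_r)\Big],&P\nmid i.\end{cases}\tag{5}$$

The samples $\xi_r$ and the uniform coordinates $a_r$ are fresh and independent. The exception is the first line in the finite-sum setting, which uses the whole local dataset. Each summand in the second line costs four queries.

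### D. Proposed algorithm

Let $L$, $\Delta$, and $\sigma$ be as in Section III-A, and let $\varepsilon^2\le L\Delta$. Set

$$T=\Big\lceil\frac{160L\Delta}{\varepsilon^2}\Big\rceil,\quad \mu=\frac1{20L},\quad \beta=\frac{\varepsilon}{21},\quad \theta=\frac{\beta}{\sqrt d},\quad\delta=\frac\theta L,$$

$$B=\begin{cases}\lceil(\sigma+\beta)^2/(K\beta^2)\rceil&\text{(stochastic)},\\ N&\text{(finite-sum)}.\end{cases}\tag{6}$$

Take $P\in[\sqrt{KB},2\sqrt{KB})$ and $b_k=\lceil dP\sqrt{m_k}/K\rceil$. Let $p$ be the smallest prime above $1000K\sqrt d\,T^2$, so that $\log p=\mathcal O(\log(dKT))$.

**Algorithm 1: ZO multirate coded descent**

*Require:* a common point $w_0$ and integer vectors $Z_{k,-1}=0$. The coordinator draws $I$ uniformly from $\{0,\ldots,T-1\}$.

For $i=0,\ldots,T-1$:

1. If $\|w_i-w_0\|>T^2\varepsilon/L$, the coordinator aborts the iteration process.
2. The coordinator multicasts the integer vector $K(w_i-w_0)/(\mu\theta)$ to the active agents.
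3. Each active agent computes (5) and rounds $g_{k,i}/\theta$ to a nearest integer vector $Z_{k,i}$. The other agents keep $Z_{k,i}=Z_{k,i-1}$.
4. The coordinator obtains the sum of the increments $Z_{k,i}-Z_{k,i-1}$ modulo $p$, and hence knows $\sum_kZ_{k,i}$ modulo $p$. Let $Z_i$ be the representative with entries in $(-p/2,p/2)$.
5. The coordinator sets $g_i=\theta Z_i/K$ and $w_{i+1}=w_i-\mu g_i$.

*Output:* the coordinator multicasts $\widehat w=w_I$ to all agents, or $\widehat w=w_0$ after an abort.

All communication uses Lemma 1 on a fixed schedule, with dummy messages after an abort. The entries in step 2 have magnitude at most $420K\sqrt d\,T^2<p/2$, so they are recovered exactly.

## III. Theoretical Analysis

We call an output $\widehat w$ *$\varepsilon$-stationary* if $\mathbb E\|\nabla J(\widehat w)\|^2\le\varepsilon^2$.

### A. Assumptions

**Assumption 1.** *$J(w_0)-\inf_wJ(w)\le\Delta$.*

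**Assumption 2 (Expected smoothness).** *Each $Q_k(\cdot;\xi)$ is continuously differentiable, and*
$$\mathbb E\|\nabla Q_k(w;\xi_k)-\nabla Q_k(w';\xi_k)\|^2\le L^2\|w-w'\|^2.$$

**Assumption 3 (Bounded variance).** *$\mathbb E\nabla Q_k(w;\xi_k)=\nabla J_k(w)$. In the stochastic setting, also $\mathbb E\|\nabla Q_k(w;\xi_k)-\nabla J_k(w)\|^2\le\sigma^2$.*

These are the assumptions of [1] on the losses. Its assumption on the mixing matrix implies that $G$ is connected, which is all we need.

### B. Theoretical analysis

*1) Proof sketch:* For the upper bound, the error from old gradients depends on the average of the periods $m_k$. This average is bounded by (4), so the step size need not depend on the network. Reaching the agents of period $2^j$ costs $\mathcal O(2^j\bar\rho)$ rounds once every $2^j$ iterations.

For the lower bound, we choose two groups of agents that are far apart in $\rho$. Their losses force them to exchange a sequence of hidden vectors. Pairwise transfer times do not directly limit this exchange, because many agents may learn a vector and transmit it jointly. We show that this advantage is exhausted after $\mathcal O(\log K)$ alternations. Complete proofs are in the appendices.

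*2) Main results:* Write

$$\rho_\star=\min\{\rho_{\max},\Lambda\bar\rho\},\qquad \mathcal F=d\big(B+T\sqrt{B/K}\big).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\kappa\ge\log_2p$. On every connected network, Algorithm 1 delivers an $\varepsilon$-stationary point to all agents. Every run satisfies*

$$\mathrm{CC}=\mathcal O\Big(\rho_{\max}+T\rho_\star+\frac{\mathcal F}{q}\Big),\qquad \mathrm{FQC}=\mathcal O(T+\mathcal F).\tag{7}$$

The next theorem covers all protocols in the model of Section II-A. Agents may know the network, share randomness, query arbitrary points, and encode messages in any way. Only one designated agent has to produce the output.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix a connected graph, link capacities, and $q,\kappa\ge1$. Let $T$ be as in (6), and suppose*

$$T\ge CK\Lambda^2,\qquad d\ge CT\log(qdT).\tag{8}$$

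*If a protocol returns an $\varepsilon$-stationary point within CC rounds on every instance satisfying Assumptions 1–3, then*

$$\mathrm{CC}\ge\frac{T\bar\rho}{C\kappa\Lambda^6}.\tag{9}$$

*The bound holds even for noiseless instances, where $Q_k(\cdot;\xi)=J_k$.*

In the first two corollaries, $L$, $\Delta$, and $\sigma$ are treated as constants. Both follow by substituting (6) into (7) and using $\rho_{\max}\le K\bar\rho$.

**Corollary 1 (Stochastic setting).** *If $T\ge K$, Algorithm 1 achieves*

$$\mathrm{CC}=\mathcal O\Big(\rho_\star\varepsilon^{-2}+\frac{d\varepsilon^{-3}}{qK}+\frac{d\varepsilon^{-2}}{q\sqrt K}\Big),\qquad \mathrm{FQC}=\mathcal O\Big(\frac{d\varepsilon^{-3}}{K}+\frac{d\varepsilon^{-2}}{\sqrt K}+\varepsilon^{-2}\Big).$$

**Corollary 2 (Finite-sum setting).** *If $T\ge\max\{K,\sqrt{NK}\}$, Algorithm 1 achieves*

$$\mathrm{CC}=\mathcal O\Big(\rho_\star\varepsilon^{-2}+\frac{d\sqrt N\varepsilon^{-2}}{q\sqrt K}\Big),\qquad \mathrm{FQC}=\mathcal O\Big(\frac{d\sqrt N\varepsilon^{-2}}{\sqrt K}+\varepsilon^{-2}\Big).$$

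Combining the two theorems gives the following characterization.

**Corollary 3 (Optimal number of rounds).** *Suppose (8) holds, $\kappa=\lceil\log_2p\rceil$, and $q\ge\mathcal F/(T\bar\rho)$. On every network and in both settings, the optimal number of rounds is*

$$\widetilde\Theta\big(\bar\rho\,L\Delta\,\varepsilon^{-2}\big).$$

*The upper and lower bounds differ by a factor $\mathcal O(\Lambda^7\log(dKT))$.*

The factor $(1-\lambda)^{-2}$ in the query bounds of [1] is absent from Corollaries 1 and 2. To compare rounds, let all capacities equal $c$ and put $\nu=\lceil d/c\rceil$. The coefficient of $\varepsilon^{-2}$ due to communication is then $\nu/(1-\lambda)^2$ in [1], and $\widetilde{\mathcal O}(\nu/\sqrt{1-\lambda})$ for accelerated gossip. By (3) and the diameter bound of [16], our coefficient satisfies

$$\rho_\star=\mathcal O\Big(\nu+\frac{\log K}{\sqrt{1-\lambda}}\Big).$$

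Thus, up to a logarithm, the product of the bandwidth and connectivity costs is replaced by their sum. The coefficient $\rho_\star$ can also be much smaller than this sum.

## IV. Network Examples

Keep all capacities equal to $c$. The table lists the orders of the communication time per iteration, with logarithms omitted. Gossip uses the best mixing weights, and the spanning-tree scheme uses pipelining.

| Network | Accelerated gossip | Spanning tree | $\bar\rho$ |
|---|---|---|---|
| Ring | $K\nu$ | $K+\nu$ | $K+\nu$ |
| Square torus | $\sqrt K\nu$ | $\sqrt K+\nu$ | $\sqrt K+\nu$ |
| Complete graph | $\nu$ | $\nu$ | $1+\nu/K$ |
| Clique with a pendant path of $\sqrt K$ agents | $\sqrt K\nu$ | $\sqrt K+\nu$ | $1+\nu/\sqrt K$ |

The first two values of $\bar\rho$ follow from (3), the mean hop distance, and the bounded degrees. In a clique, a vector can be split over all two-hop paths. In the last network, a fraction $\Theta(K^{-1/2})$ of the pairs involve the path, and their mean transfer time is $\Theta(\sqrt K+\nu)$. Any scheme that delivers a fresh vector from one agent to all others at each iteration pays this larger time. Algorithm 1 saves a factor $\sqrt K/\log K$ on it.

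Distances and static cuts, taken separately, can underestimate the answer. Let $m=\lfloor K^{1/3}\rfloor$ and $d=mc$. Join two cliques of size $\Theta(K)$ by one direct link and by $m$ disjoint paths of length $m$. The paths contain a fraction $\mathcal O(m^2/K)$ of the agents. Hence the mean hop distance and the mean of $d/\operatorname{mincut}(k,\ell)$ over distinct pairs are both $\mathcal O(1)$.

In fewer than $m$ rounds, however, nothing crosses a long path, and the direct link carries fewer than $d$ words. Therefore $\bar\rho=\Theta(K^{1/3})$. Under (8), Theorem 2 shows that this polynomial factor is unavoidable.

## V. Conclusion

Up to logarithmic factors, the mean transfer time determines the network cost of high-dimensional decentralized nonconvex optimization. A method that uses only function values attains this cost while keeping its query complexity independent of the network. Our lower bound concerns the network term in (7), and we do not prove a matching bound for the query term $\mathcal F/q$. Other remaining questions are whether (8) can be relaxed and whether the same time is achievable without knowing the topology.

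## Appendix A. Proof of Theorem 1

For the analysis, freeze the iterate after an abort and let (5) continue. Put

$$S=L^2\sum_{i<T}\mathbb E\|w_{i+1}-w_i\|^2,\qquad \bar g_i=\frac\theta K\sum_kZ_{k,i}.$$

The steps are bounded, so $S$ is finite. The vector $\bar g_i$ is the estimate before reduction modulo $p$.

**Lemma 2.** $\sum_{i<T}\mathbb E\|\bar g_i-\nabla J(w_i)\|^2\le39S+12T\beta^2$.

*Proof.* Coordinate $a$ of $\widehat{\nabla Q}_k(w;\xi)-\nabla Q_k(w;\xi)$ equals

$$\frac1{2\delta}\int_{-\delta}^{\delta}\big[\partial_aQ_k(w+re_a;\xi)-\partial_aQ_k(w;\xi)\big]\,dr .$$

Its root mean square is at most $L\delta/2$, so that of the whole vector is at most $\beta/2$. Let $v_k(w)=\mathbb E\widehat{\nabla Q}_k(w;\xi)$. It follows that $\|v_k(w)-\nabla J_k(w)\|\le\beta/2$ and

$$\mathbb E\|\widehat{\nabla Q}_k(w;\xi)-\widehat{\nabla Q}_k(w';\xi)\|^2\le2L^2\|w-w'\|^2+2\beta^2.\tag{10}$$

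The first line of (5) has variance at most $(\sigma+\beta)^2/B\le K\beta^2$ in the stochastic setting. In the finite-sum setting its variance is zero.

*Sampling error.* Let $i_k$ be the last active iteration of agent $k$ up to time $i$, and let $z_{k,i}=g_{k,i}-v_k(w_{i_k})$. This vector is the sum of the centered errors made at and after the agent's last use of the first line of (5). The schedule is deterministic, and these errors are orthogonal in expectation across agents and iterations.

The second line of (5) is used only if $m_k<P$. In that case the agent is active at every multiple of $P$. The conditional variance of one such update is at most $d/b_k\le K/(P\sqrt{m_k})$ times the right side of (10). Applying Cauchy–Schwarz to each block of $m_k$ steps gives

$$\mathbb E\|z_{k,i}\|^2\le K\beta^2+\frac{K}{P\sqrt{m_k}}\Big(2L^2m_k\sum_{l=P\lfloor i/P\rfloor}^{i-1}\mathbb E\|w_{l+1}-w_l\|^2+2P\beta^2\Big).$$

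Each step appears for at most $P$ values of $i$. By orthogonality and (4),

$$\sum_{i<T}\mathbb E\Big\|\frac1K\sum_kz_{k,i}\Big\|^2\le3T\beta^2+\frac{2S}{K}\sum_k\sqrt{m_k}\le3T\beta^2+4S.\tag{11}$$

*Error from old iterates.* Each $J_k$ is $L$-smooth by Jensen's inequality. Setting $w_l=w_0$ for $l<0$, we have

$$\Big\|\frac1K\sum_k\nabla J_k(w_{i_k})-\nabla J(w_i)\Big\|\le\frac LK\sum_k\sum_{l=1}^{m_k-1}\|w_{i-l+1}-w_{i-l}\|.$$

By Minkowski's inequality and (4), the expected squares of the left side sum to at most $9S$.

Finally, finite-difference bias and rounding together contribute a vector of norm at most $\beta$. Combining the three contributions gives $3(3T\beta^2+4S+9S+T\beta^2)$, as claimed. ∎

*Modular reduction.* Let $\mathbb 1_i$ indicate that iteration $i$ passes the test in step 1. Smoothness gives $\|\nabla J(w_0)\|^2\le2L\Delta\le T\varepsilon^2/80$. Hence, if $\mathbb 1_i=1$,

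$$\|\nabla J(w_i)\|\le2T^2\varepsilon\le Y/2,\qquad\text{where } Y=p\theta/(2K).$$

A coordinate of $g_i$ differs from that of $\bar g_i$ only if the latter has magnitude at least $Y$. In that case its error is at least $Y/2$ before reduction and at most $3Y/2$ afterwards. Thus $\|g_i-\nabla J(w_i)\|\le3\|\bar g_i-\nabla J(w_i)\|$.

*Descent.* If $\mathbb 1_i=1$, smoothness yields

$$\|\nabla J(w_i)\|^2+(1-L\mu)\|g_i\|^2\le\frac2\mu\big(J(w_i)-J(w_{i+1})\big)+\|g_i-\nabla J(w_i)\|^2.$$

Sum over these iterations, use $(1-L\mu)/(L\mu)^2=380$, and apply Lemma 2:

$$\sum_{i<T}\mathbb E\big[\mathbb 1_i\|\nabla J(w_i)\|^2\big]+(380-351)S\le40L\Delta+108T\beta^2\le\frac{T\varepsilon^2}2.$$

In particular, $S\le T\varepsilon^2/58$. By Cauchy–Schwarz and Markov's inequality, an abort has probability at most $TS/(T^4\varepsilon^2)\le T^{-2}$. Therefore

$$\mathbb E\|\nabla J(\widehat w)\|^2\le\varepsilon^2/2+2L\Delta/T^2\le\varepsilon^2.$$

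*Costs.* Iteration $0$ and the final multicast need $\mathcal O(\rho_{\max})$ communication rounds. For $i\ge1$, let $j\le\Lambda$ be the largest integer with $2^j\mid i$. Each value of $j$ occurs at most $T2^{-j}$ times. By Lemma 1, communication in such an iteration takes at most $2\min\{\rho_{\max},2^j\bar\rho\}$ rounds. The total is $\mathcal O(T\rho_\star)$.

The active agents query in parallel. Iterations divisible by $P$ cost at most $2dB$ queries per agent, and the others cost at most $4\lceil dP2^{j/2}/K\rceil$. The sum of these per-iteration maxima is at most

$$2dB\Big(1+\frac TP\Big)+\sum_{j\ge0}4T2^{-j}\Big(1+\frac{dP2^{j/2}}K\Big)=\mathcal O(T+\mathcal F).$$

This bounds FQC. The queries occupy $\mathcal O(T+\mathcal F/q)$ rounds, which proves (7). ∎

## Appendix B. Limits on Relaying

For a potential $\pi:V\to\mathbb R$, define

$$\operatorname{cost}(\pi)=\sum_{e=\{k,\ell\}\in E}c_e\big(|\pi(k)-\pi(\ell)|-1\big)_+.$$

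Such potentials describe cuts that move with time. They are an established tool for distributed lower bounds [17], [18].

**Lemma 3.**

*(a) For $k\ne\ell$, there is a potential $\pi_{k\ell}$ with cost at most $d$ and $\pi_{k\ell}(\ell)-\pi_{k\ell}(k)=\rho(k,\ell)$.*

*(b) There are disjoint nonempty sets $V_0,V_1$ of equal size $\omega K$, and a number $\tau>0$, such that $\rho\ge\tau$ on $V_0\times V_1$ and $\omega\tau\ge\bar\rho/(C\Lambda^2)$.*

*Proof.* (a) In $G^{\rho(k,\ell)-1}$, some cut of capacity less than $d$ separates $(k,0)$ from the last copy of $\ell$. This cut contains no storage arc. Let $\pi(a)$ be the first time at which agent $a$ is on the source side, or $\rho(k,\ell)$ if there is no such time. Then $\pi(k)=0$ and $\pi(\ell)=\rho(k,\ell)$. An arc $(a,n)\to(a',n+1)$ is cut exactly when $\pi(a)\le n\le\pi(a')-2$. The capacity of the cut is therefore $\operatorname{cost}(\pi)$.

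(b) Bourgain's embedding [19], [20] provides a random $1$-Lipschitz function $f:(V,\rho)\to\mathbb R$ with $\mathbb E|f(k)-f(\ell)|\ge\rho(k,\ell)/(C\Lambda)$ for every pair. Fix a realization whose average difference is at least $\bar\rho/(C\Lambda)$. Sort its values as $f_1\le\dots\le f_K$, and put $t_m=f_{K+1-m}-f_m$ for $m\le K/2$. The triangle inequality through a median gives

$$\frac1{K^2}\sum_{k,\ell}|f_k-f_\ell|\le\frac2K\sum_{m\le K/2}t_m\le2(1+\ln K)\max_m\frac{mt_m}K.$$

For a maximizing $m$, take the $m$ lowest and the $m$ highest agents, and set $\tau=t_m$. ∎

Fix these sets, and put

$$h=\frac{\tau}{10\Lambda},\qquad s=2\Lambda.$$

Say that a set $U$ *feeds* an agent $k$ if every potential $\pi:V\to[0,h]$ with $\pi|_U=0$ and $\pi(k)=h$ has cost greater than $8d$.

**Lemma 4 (Relay lemma).** *Let $U_j\subseteq V_{j\bmod2}$ for $0\le j\le s$. Suppose that, for each $j\ge1$, the set $U_{j-1}$ feeds every agent of $U_j$. Then $U_s$ is empty.*

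The proof uses the girth argument for greedy spanners [21], which was connected to length-constrained cuts in [22]. Here we process the sets in reverse order, so that the same scale $h$ serves at every level.

*Proof.* Put $A_j=U_j\cup\dots\cup U_s$. We build a list of pairs and maintain the pseudometric

$$\gamma(a,a')=\max_{(k,\ell)\text{ listed}}|\pi_{k\ell}(a)-\pi_{k\ell}(a')|,$$

which starts at zero and only increases. Run phases $j=s,s-1,\ldots,0$. In phase $j$, as long as some $k\in A_j\cap V_0$ and $\ell\in A_j\cap V_1$ satisfy $\gamma(k,\ell)<h$, append $(k,\ell)$. Its distance then becomes at least $\tau$, so no pair is appended twice.

Let $n_j$ and $\gamma_j$ be the length of the list and the pseudometric after phase $j$. We show that $n_{j+1}\le n_j/2$ for every $j<s$.

*A small cover.* Give each link $e=\{a,a'\}$ the volume $c_e(\gamma_j(a,a')-1)_+$. By Lemma 3(a), the total volume is at most $n_jd$.

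Every $k\in A_{j+1}$ is fed by a subset of $A_j$ on the opposite side. After phase $j$, the potential $(h-\gamma_j(k,\cdot))_+$ vanishes on that subset, so its cost exceeds $8d$. Hence the links touching the open $\gamma_j$-ball of radius $h$ about $k$ have total volume greater than $8d$.

Let $X$ be a maximal subset of $A_{j+1}$ with pairwise $\gamma_j$-distances at least $2h$. The corresponding balls are disjoint, and a link touches at most two of them. Therefore

$$|X|\le n_j/4.\tag{12}$$

*Few listed pairs.* The first $n_{j+1}$ pairs have their endpoints in $A_{j+1}$. Move each endpoint to a point of $X$ at $\gamma_j$-distance less than $2h$. This gives a multigraph on $X$ with $n_{j+1}$ edges.

All earlier pseudometrics are bounded by $\gamma_j$. Thus the endpoints of an edge are at distance at most $5h$ until its pair is appended, and at distance at least $\tau-4h$ afterwards. Consider a cycle of length $m$, allowing loops and parallel edges. Just after its earliest pair is appended, the triangle inequality gives

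$$\tau-4h\le5h(m-1),\qquad\text{so}\qquad m>2\Lambda.$$

If the multigraph had more than $2|X|$ edges, repeatedly deleting vertices of degree at most two would leave a subgraph of minimum degree at least three. As it has no cycle of length at most $2\Lambda$, this subgraph would have at least $3\cdot2^{\Lambda-1}>K$ vertices, which is impossible. Hence $n_{j+1}\le2|X|\le n_j/2$.

If $U_s$ were nonempty, (12) with $j=s-1$ would give $n_{s-1}\ge4$. Then $n_0\ge2^{s+1}>K^2$, although there are at most $K^2$ pairs. ∎

## Appendix C. Proof of Theorem 2

We use a hidden chain in the tradition of [23], split between two groups as in [24], [5]. Xia and Yuan [25] guard each link of such a chain by a separate search problem to obtain ZO query lower bounds. Here each link is guarded by $s$ consecutive problems held alternately by the two groups.

### A. The hard losses

Fix a $C^\infty$ function $\varphi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has positive derivative on $(0,1)$. In any dimension, define

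$$\chi(x)=\varphi(3-\|x\|),\qquad \zeta(x)=\varphi\Big(\frac{4-\|x\|}3\Big),\qquad \psi(x)=\varphi\Big(\frac{18-\|x\|}{17}\Big),$$

and $\phi(x)=\frac12(\|x\|-8)_+^2$. The functions $\chi,\zeta,\psi$ and their first two derivatives are bounded independently of the dimension. The gradient of $\phi$ is $1$-Lipschitz.

For an integer $M$ chosen below, take blocks of variables $x_1,\ldots,x_M\in\mathbb R^{D'}$ and $y_1,\ldots,y_s\in\mathbb R^D$. Here $D'=\lfloor d/(2M)\rfloor$ and $D=\lfloor d/(2s)\rfloor$, and leftover coordinates are unused. Draw independent *secrets* $a_t\in\mathbb R^{D'}$ and $u_{t,j}\in\mathbb R^D$ uniformly from the spheres of radius $8$. Set

$$\chi_t=\chi(x_t-a_t),\qquad \alpha_t=(1-\chi_t)\prod_{l<t}\chi_l,$$

$$f_{t,j}=\begin{cases}\psi(y_1-u_{t,1}),&j=0,\\ \chi(y_j-u_{t,j})\,\psi(y_{j+1}-u_{t,j+1}),&0<j<s,\\ \chi(y_s-u_{t,s})\,\psi(x_t-a_t),&j=s.\end{cases}$$

Define $F=F_0+F_1$, where

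$$F_0=\sum_j\phi(y_j)+\sum_t\big[\phi(x_t)-C_0s\,\zeta(x_t-a_t)\big]-\sum_t\alpha_t\sum_{j\text{ even}}f_{t,j},$$

$$F_1=-\sum_t\alpha_t\sum_{j\text{ odd}}f_{t,j}.$$

**Lemma 5.** *For suitable absolute constants $C_0,C_1\ge1$ and every choice of the secrets:*

*(a) $F_0$ and $F_1$ are $C_1s$-smooth;*

*(b) $F(0)-\inf F\le C_1sM$;*

*(c) $\|\nabla F\|\ge1/C_1$ wherever $\|x_M-a_M\|>2$.*

*Proof.* (a) The vector $\alpha$ satisfies $\|\alpha\|_1\le1$ and is affine in each $\chi_l$. Write $\partial_l$ for differentiation in $\chi_l$. Then $\partial_l\alpha$ is $\prod_{m<l}\chi_m$ times a vector that has $\ell_1$-norm at most $2$ and does not depend on $\chi_1,\ldots,\chi_l$. With $\Sigma_l=\sum_{m\le l}(1-\chi_m)$, this gives

$$\|\partial_l\alpha\|_1\le2e^{1-\Sigma_l},\qquad \|\partial_m\partial_l\alpha\|_1\le2e^{2-\Sigma_l/2-\Sigma_m/2}.$$

Let primes denote derivatives along a unit direction whose $x_l$-component is $v_l$. Since $1-\chi_l$ is nonnegative with bounded Hessian, we have $|\chi_l'|\le C\sqrt{1-\chi_l}\,\|v_l\|$ and $|\chi_l''|\le C\|v_l\|^2$. Moreover,

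$$\Big(\sum_le^{-\Sigma_l/2}\sqrt{1-\chi_l}\,\|v_l\|\Big)^2\le\sum_l(1-\chi_l)e^{-\Sigma_l}\le\int_0^\infty e^{-r}\,dr=1.$$

The chain rule now gives $\|\alpha'\|_1+\|\alpha''\|_1\le C$. Hence $\sum_t\alpha_tf_{t,j}$ has Hessian norm at most $C$ for each $j$. The remaining terms are separable across blocks and $Cs$-smooth.

(b) We have $F(0)\le0$ and $F\ge-C_0sM-(s+1)$.

(c) Let $t$ be the first index with $\|x_t-a_t\|>2$. For each of the blocks $y_1,\ldots,y_s,x_t$, consider the *radial derivative*, taken in the unit direction away from its secret $u_{t,1},\ldots,u_{t,s},a_t$, respectively. The radial derivative of $\phi$ at $x$ is at least $(\|x\|-8)_+^2/(\|x\|+8)$. It is therefore nonnegative, and it is at least $1/17$ at distance $17$ or more from the secret.

Suppose first that $\|x_t-a_t\|\le3$. In block $x_t$, the term containing $\zeta$ contributes at least $C_0s/C$ to the radial derivative. Differentiating $\alpha$ contributes at most $Cs$ in absolute value. All other contributions are nonnegative. For $C_0$ large enough, the radial derivative is at least $1$.

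Suppose now that $\|x_t-a_t\|>3$. Then $\alpha_t=1$ and all other entries of $\alpha$ vanish. This remains true under small changes of $x_t$ and $y$. Among $y_1,\ldots,y_s,x_t$, take the first block at distance greater than $2$ from its secret. Its $\psi$-term has coefficient $-1$, and every contribution to its radial derivative is nonnegative. At distances in $[2,17]$, the $\psi$-term contributes at least a positive absolute constant. At larger distances, $\phi$ contributes at least $1/17$. ∎

Assume $w_0=0$ by translation, and set

$$\eta=\frac{2C_1^2s\varepsilon}{\omega L},\qquad M=\Big\lfloor\frac{\Delta}{\omega L\eta^2}\Big\rfloor.$$

For $k\in V_j$ with $j\in\{0,1\}$, let $J_k(w)=\frac{L\eta^2}{C_1s}F_j(w/\eta)$. Give all other agents the zero loss, and use noiseless oracles. Then $J(w)=\frac{\omega L\eta^2}{C_1s}F(w/\eta)$.

By Lemma 5, Assumptions 1–3 hold. From now on, we describe points in the coordinates $w/\eta$. Then

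$$\|\nabla J\|\ge2\varepsilon\quad\text{whenever }\|x_M-a_M\|>2.\tag{13}$$

Since $\omega\ge1/K$, condition (8) gives $1\le M\le T$ and $M=\Theta(\omega T/\Lambda^2)$.

### B. The time needed for each stage

Put $\Gamma=1024\kappa s$ and $H=h/\Gamma$. Suppose a protocol uses $\mathrm{CC}<MH$ rounds, and fix its random seed. Treat its output as a query in round $\mathrm{CC}+1$. Order the queries by round, then by agent, then by local order. By (3) and (8), there are at most $R=(qdT)^3$ queries, whatever the oracle answers and messages are.

If a fixed point is within distance $4$ of a secret in $\mathbb R^m$, the cosine of the angle between them is at least $1/2$. The spherical cap bound [26] therefore gives

$$\Pr\{\text{a fixed point is within distance }4\text{ of the secret}\}\le e^{-m/8}.\tag{14}$$

Let $r_0=1$. For $t\ge1$, let $r_t\le\infty$ be the first round containing a query with $\|x_t-a_t\|\le4$. *Window $t$* consists of the rounds in $[r_{t-1},r_{t-1}+H)$, and is empty if $r_{t-1}=\infty$. Put $U_{t,0}=V_0$. For $j\ge1$, let $U_{t,j}$ be the set of agents in $V_{j\bmod2}$ that make a query with $\|y_j-u_{t,j}\|\le3$ during window $t$.

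**Lemma 6.** *With probability at least $1-MsK2^KRe^{-D/16}$, the set $U_{t,j-1}$ feeds every agent of $U_{t,j}$, for all $1\le t\le M$ and $1\le j\le s$.*

*Proof.* Fix $t$, $j$, a set $U$, and an agent $k$ that $U$ does not feed. Fix a potential $\pi:V\to[0,h]$ of cost at most $8d$ with $\pi|_U=0$ and $\pi(k)=h$. We bound the probability that $U_{t,j-1}=U$ and $k\in U_{t,j}$.

Condition on all secrets except $u_{t,j}$. This secret appears only in the terms $\alpha_tf_{t,j-1}$ and $\alpha_tf_{t,j}$. For $t>1$, both terms vanish at all queries preceding the first one with $\|x_{t-1}-a_{t-1}\|\le4$. Thus the conditioning determines $r_{t-1}$ and the execution before that round. The same is trivially true for $t=1$. We may assume $r_{t-1}<\infty$.

For $n\ge0$, call agent $\ell$ *shielded* in round $r_{t-1}+n$ if $n<\pi(\ell)/\Gamma$. An agent that is shielded in some round was also shielded earlier in the window. Agents are shielded only during window $t$. Members of $U$ are never shielded, while $k$ is shielded throughout the window.

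A message sent from $\ell$ to $\ell'$ in round $r_{t-1}+n$ is first used in the next round. It passes from an unshielded sender to a shielded receiver exactly when

$$\pi(\ell)/\Gamma\le n<\pi(\ell')/\Gamma-1.$$

Write $x=|\pi(\ell)-\pi(\ell')|$. The link carries no such message if $x\le\Gamma$. Otherwise it carries at most $x/\Gamma\le2(x-1)/\Gamma$ of them. Since $D\ge d/(4s)$, these messages contain in total at most

$$\frac{2\kappa\operatorname{cost}(\pi)}\Gamma\le\frac d{64s}\le\frac D{16}$$

bits, in fixed positions.

For each possible value of these bits, simulate the shielded agents with the two terms containing $u_{t,j}$ deleted. This produces a list of at most $2^{D/16}R$ query points, independent of $u_{t,j}$.

Suppose $U_{t,j-1}=U$ and $k\in U_{t,j}$. In the true execution there is then a first shielded query with $\|y_j-u_{t,j}\|\le3$. At every earlier shielded query, $f_{t,j}$ vanishes. The querying agent is also outside $U_{t,j-1}$, so either it does not hold $f_{t,j-1}$, or that term vanishes too. Hence the simulation with the true crossing bits answers all earlier shielded queries correctly. The first such query therefore belongs to the list.

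By (14), this has probability at most $2^{D/16}Re^{-D/8}\le Re^{-D/16}$. A union bound over $t,j,U,k$ completes the proof. ∎

On the event of Lemma 6, Lemma 4 gives

$$U_{t,s}=\varnothing\qquad\text{for all }t.\tag{15}$$

It remains to rule out guessing $a_t$. Run the protocol with $\chi_t$, $\zeta(x_t-a_t)$, and $f_{t,s}$ replaced by zero. This run is independent of $a_t$. By (14), except with probability $Re^{-D'/8}$, none of its queries has $\|x_t-a_t\|\le4$.

Outside this exceptional event, the modified and true runs agree until an agent of $V_0$ makes a query with $\alpha_tf_{t,s}\ne0$. Thus, if $r_t<\infty$, such a query occurs no later than round $r_t$. It occurs no earlier than round $r_{t-1}$, because $\alpha_t\ne0$. It also has $\|y_s-u_{t,s}\|<3$, so by (15) it lies outside window $t$. Consequently,

$$r_t\ge r_{t-1}+H.$$

These inequalities hold for all $t$, except with probability at most

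$$MRe^{-D'/8}+MsK2^KRe^{-D/16}.$$

We have $D'\ge d/(4T)$ and $D\ge d/(8\Lambda)$. If the constant in (8) is large enough, the failure probability is therefore at most $1/2$.

With probability at least $1/2$, we then have $r_M\ge1+MH>\mathrm{CC}+1$, and (13) applies to the output. Averaging over the seed gives $\mathbb E\|\nabla J(\widehat w)\|^2\ge2\varepsilon^2$. The same inequality holds for some fixed choice of the secrets, so the protocol fails on that instance.

Every correct protocol must therefore satisfy

$$\mathrm{CC}\ge MH\ge\frac{\omega\tau T}{C\kappa\Lambda^4}\ge\frac{T\bar\rho}{C\kappa\Lambda^6},$$

where the last step uses Lemma 3(b). ∎

## References

[1] H. Cai, J. Chen, and A. H. Sayed, "Accelerated gradient-free decentralized stochastic optimization," manuscript.

[2] Y. Tang, J. Zhang, and N. Li, "Distributed zero-order algorithms for nonconvex multiagent optimization," *IEEE Trans. Control Netw. Syst.*, vol. 8, no. 1, pp. 269–281, 2020.

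[3] X. Yi, S. Zhang, T. Yang, and K. H. Johansson, "Zeroth-order algorithms for stochastic distributed nonconvex optimization," *Automatica*, vol. 142, 2022.

[4] H. Chen, J. Chen, and K. Wei, "A zeroth-order variance-reduced method for decentralized stochastic non-convex optimization," *Optimization*, 2025.

[5] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," in *ICML*, 2021.

[6] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," in *NeurIPS*, 2022.

[7] L. Luo, Y. Bai, L. Chen, Y. Liu, and H. Ye, "On the complexity of decentralized smooth nonconvex finite-sum optimization," *arXiv:2210.13931*.

[8] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," *arXiv:2603.20735*, 2026.

[9] L. R. Ford and D. R. Fulkerson, "Constructing maximal dynamic flows from static flows," *Oper. Res.*, vol. 6, 1958.

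[10] S.-Y. R. Li, R. W. Yeung, and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[11] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[13] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *NeurIPS*, 2018.

[14] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *NeurIPS*, 2018.

[15] K. Ji, Z. Wang, Y. Zhou, and Y. Liang, "Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization," in *ICML*, 2019.

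[16] F. R. K. Chung, V. Faber, and T. A. Manteuffel, "An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian," *SIAM J. Discrete Math.*, vol. 7, 1994.

[17] A. Chattopadhyay, M. Langberg, S. Li, and A. Rudra, "Tight network topology dependent bounds on rounds of communication," in *SODA*, 2017.

[18] B. Haeupler, D. Wajc, and G. Zuzic, "Network coding gaps for completion times of multiple unicasts," in *FOCS*, 2020.

[19] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.*, vol. 52, 1985.

[20] N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, vol. 15, 1995.

[21] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, vol. 9, 1993.

[22] B. Haeupler, D. E. Hershkowitz, and Z. Tan, "New structures and algorithms for length-constrained expander decompositions," in *FOCS*, 2024.

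[23] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[24] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *ICML*, 2017.

[25] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," *arXiv:2610.19652*, 2026.

[26] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.
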